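# Compiling Coherence Updates into Classical Planning via Pairwise Clashes

Claude

*Autonomous unpublished manuscript*

## Abstract

In *coherent explicit-input knowledge and action bases* (ceKABs), a *DL-Lite* ontology governs both the conditions and the effects of planning actions. Borgwardt, Nhu, and Röger (2025) showed that ceKABs over finitely many objects have a polynomial compilation into PDDL that preserves plan size linearly. Their proof imports a Datalog$^\neg$ program for updates and simulates each action in two steps. We give a simpler proof through a different compilation. We read an update as a set of literals and show directly that it removes exactly those previously entailed facts that contradict one of these literals. This condition can be written into the action itself, using conditional effects, quantifiers, and equality. The compiled task has the same plans as the original one and needs no derived predicates. Like the earlier proof, ours uses a known query rewriting for action conditions, but it assumes no result about updates.

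## 1 Introduction

Classical planning asks for a sequence of actions that leads from an initial state to a goal, where a state lists all facts that are true. A background ontology makes further facts hold implicitly. *Explicit-input knowledge and action bases* (eKABs) take these facts into account in action conditions (Calvanese et al. 2016). The ceKABs of Borgwardt, Nhu, and Röger (2025) do so in effects as well, by means of the *coherence update semantics* (De Giacomo et al. 2021).

**Example 1.** We borrow three axioms from the blocks world of Borgwardt, Nhu, and Röger:
$$\mathsf{on\_block}\sqsubseteq\mathsf{on},\qquad \exists\mathsf{on\_block}^-\sqsubseteq\mathsf{Block},\qquad \mathtt{funct}\ \mathsf{on\_block}.$$
The state $\{\mathsf{on\_block}(b_1,b_2)\}$ also entails $\mathsf{on}(b_1,b_2)$ and $\mathsf{Block}(b_2)$. Moving $b_1$ onto $b_3$ requests the literals $\neg\mathsf{on}(b_1,b_2)$ and $\mathsf{on\_block}(b_1,b_3)$. Of the three old facts, only $\mathsf{Block}(b_2)$ contradicts neither request. The new state is $\{\mathsf{on\_block}(b_1,b_3),\mathsf{Block}(b_2)\}$.

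The main theorem of Borgwardt, Nhu, and Röger gives a polynomial compilation scheme from ceKABs to PDDL that preserves plan size linearly. In their scheme, an action first stores its requests in the state. The Datalog$^\neg$ program of De Giacomo et al. then derives the necessary changes, and a second action executes them. The proof relies on the correctness of this program, shows that the two kinds of actions alternate, and relates the runs of the two tasks by one induction for each direction.

We instead turn the calculation in Example 1 into the compilation. Two literals *clash* if no model of the ontology satisfies both. The proof has three steps.

1. A set of literals without a clash is satisfiable (Lemma 1).
2. Hence the new state consists of the inserted facts and the previously entailed facts that clash with no request (Lemma 2).
3. Whether two literals clash depends only on their predicates, their signs, and the equalities between their arguments (Lemma 3).

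The new state is therefore first-order definable in the old one, and a single PDDL action can produce it. This gives a stronger conclusion: plan length is unchanged, and no derived predicates are needed (Theorem 1). We keep the standing assumptions of the original theorem, namely finitely many objects and an atomic goal. The original semantics leaves a choice among equivalent successor states, which we fix in Section 2.3.

### 1.1 Closely Related Work

Borgwardt, Nhu, and Röger (2026) extended their two-step compilation to Horn inclusions with priorities, using a new update program with three strata. We do not treat that extension. Calvanese, Montali, and Santoso (2015) also compile inconsistency handling into additional steps after each action.

Lemmas 1 and 2 are known in substance. The chase argument and the binary nature of conflicts in *DL-Lite* go back to Calvanese et al. (2007). Computing an update by filtering the closure of an ABox appears in Calvanese et al. (2010); see also Lenzerini and Savo (2011). De Giacomo et al. (2021) proved uniqueness and first-order rewritability for the updates considered here. Ahmeti et al. (2016) wrote implicit changes directly into SPARQL updates, for RDFS with concept disjointness. Our effects have the form of successor state axioms (Reiter 1991), and Pinto (1999) compiled state constraints into effect axioms. Our contribution is to express closure, deletion, conflict resolution, and applicability by one relation, and to obtain from it a short proof of the compilation theorem.

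## 2 Preliminaries

We recall the setting of Borgwardt, Nhu, and Röger (2025).

### 2.1 The Description Logic *DL-Lite*

Fix a finite set $\mathcal P$ of predicates of arbitrary arity. A *fact* is a ground atom over $\mathcal P$, a *literal* is a fact or its negation, and a *state* is a finite set of facts.

A *basic role* $Q$ is a binary predicate $P$ or its inverse $P^-$. We identify $P^-(o,o')$ with $P(o',o)$, and $(P^-)^-$ with $P$. A *basic concept* $B$ is a unary predicate or an expression $\exists Q$, which denotes the elements that have a $Q$-successor. A *TBox* $\mathcal T$ is a finite set of

- *positive inclusions* $B\sqsubseteq B'$ and $Q\sqsubseteq Q'$, which form the subset $\mathcal T^+$;
- *negative inclusions* $B\sqsubseteq\neg B'$ and $Q\sqsubseteq\neg Q'$; and
- axioms $\mathtt{funct}\ Q$, which allow each element at most one $Q$-successor.

If $\mathtt{funct}\ Q\in\mathcal T$, then neither $Q$ nor $Q^-$ may be the right-hand side of a positive role inclusion.

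Interpretations are first-order (FO) structures for $\mathcal P$ in which each constant denotes itself. Interpreting all predicates as empty always gives a model of $\mathcal T$. A set of literals is *satisfiable* if it holds in some model of $\mathcal T$, and a satisfiable state is called *consistent*. A state $s$ *entails* a sentence that holds in all models of $\mathcal T$ and $s$. The *closure* $cl(s)$ is the set of facts entailed by $s$. Consistency and entailment of a fact are decidable in polynomial time (Artale et al. 2009), which we use only to bound the running time of the compilation.

**Queries.** Conditions are *extended conjunctive queries* (ECQs). They are built with $\neg$, $\wedge$, and $\exists$ from atoms $p(\vec t)$ and expressions $[q(\vec t)]$, where $q$ is a union of conjunctive queries (UCQ) over unary and binary predicates. In a state $s$, a fact $p(\vec c)$ holds if it belongs to $s$, and $[q(\vec c)]$ holds if the constants $\vec c$ occur in $s$ and $s$ entails $q(\vec c)$. Quantifiers outside brackets range over the constants of $s$.

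We reserve two constants $0,1$ that do not occur in input tasks.

**Proposition 1** (Gottlob and Schwentick 2012, Theorems 1–2 and Remarks 2–4 of the arXiv version; see also Gottlob et al. 2014). *Given a finite set $\mathcal T^+$ of positive inclusions and a UCQ $q(\vec x)$, one can compute in polynomial time an FO-formula $q^*(\vec x)$, using equality and $0,1$, with the following property. For every state $s$ and tuple $\vec c$ of its constants, $q(\vec c)$ holds in all models of $\mathcal T^+$ and $s$ iff $q^*(\vec c)$ is true in $s$, with quantifiers ranging over $0$, $1$, and the constants of $s$.*

### 2.2 PDDL

A *PDDL task* $(\Delta,\mathcal O,\mathcal I,\mathcal G)$ consists of a domain description $\Delta$, which lists predicates and actions, a finite set $\mathcal O$ of objects containing all constants of the task, an initial state $\mathcal I$, and a goal $\mathcal G$. An *action* $(\vec x,\mathtt{pre},\mathtt{eff})$ has parameters, a precondition, and a set of *effects* $(\vec y,\mathtt{cond},\mathtt{add},\mathtt{del})$. Here, $\mathtt{add}$ is a set of atoms and $\mathtt{del}$ is a set of negated atoms. All conditions are FO-formulas with equality, evaluated in the current state over the domain $\mathcal O$.

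A *ground action* $\theta(a)$ substitutes objects for the parameters of $a$. It is *applicable* if its precondition holds. It *requests* the literals in $\mathtt{add}\cup\mathtt{del}$, for each effect and each substitution of objects for $\vec y$ under which $\mathtt{cond}$ holds. Applying it performs the requested deletions and then the requested insertions. A *plan* is a sequence of ground actions that can be applied in turn from $\mathcal I$ and ends in a state satisfying $\mathcal G$.

### 2.3 Instance-Level Coherence Update

We write an *update* as a finite set of literals $U=U^+\cup\{\neg\beta\mid\beta\in U^-\}$, where $U^+$ contains the facts to be inserted and $U^-$ those to be deleted.

**Definition 1.** A state $S$ is *admissible* for $U$ if $S\cup U^+$ is consistent and entails no fact of $U^-$. The update $U$ is *compatible* with $\mathcal T$ if $\emptyset$ is admissible. In this case, the *result* of updating a consistent state $s$ is $s\bullet U:=S\cup U^+$, where $S$ is a maximal admissible subset of $cl(s)$.

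Lemma 2 will show that $S$ is unique. For predicates outside $\mathcal T$, including all those of higher arity, the definition amounts to plain insertion and deletion, where no fact may be both inserted and deleted.

The original definition allows $s\bullet U$ to be replaced by any state with the same closure. We use $s\bullet U$ itself. If the conditions and the goal cannot distinguish states with the same closure, all choices give the same plans, since Definition 1 depends on $s$ only through $cl(s)$. If they can, which requires an unbracketed atom over a predicate of $\mathcal T$, then some choice has to be fixed in order to define plans.

### 2.4 ceKABs

A *ceKAB task* $\mathcal E=(\Delta,\mathcal O,\mathcal I,\mathcal G)$ has a domain description $\Delta=(\mathcal P,\mathcal A,\mathcal T)$ whose actions $\mathcal A$ use ECQs as conditions, and a consistent initial state. Following Borgwardt, Nhu, and Röger (2025), $\mathcal O$ is finite and $\mathcal G$ is a single unbracketed fact. Any other goal can be made the precondition of a final action.

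A ground action is *applicable* in $s$ if its precondition holds and the set $U$ of literals it requests is compatible with $\mathcal T$. It then leads to $s\bullet U$. Plans under this semantics are *coherence plans*.

A *coherence compilation scheme* maps each $\mathcal E$ to a PDDL task
$$F(\mathcal E)=\big(f_\delta(\Delta),\ \mathcal O\cup f_o(\Delta),\ f_i(\mathcal O,\mathcal I),\ f_g(\mathcal O,\mathcal G)\big)$$
that has a plan iff $\mathcal E$ has a coherence plan, where $f_i$ and $f_g$ are computable in polynomial time. The scheme is *polynomial* if $f_\delta(\Delta)$ and $f_o(\Delta)$ have size polynomial in $\Delta$. It *preserves plan size linearly* if there are constants $c,k$ such that a coherence plan of length $n$ implies a plan of length at most $cn+k$, and *exactly* if $c=1$.

## 3 ceKABs via Pairwise Clashes

We first describe updates in terms of a single relation between literals.

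**Definition 2.** Two literals $\ell,\ell'$, possibly equal, *clash* if $\{\ell,\ell'\}$ is not satisfiable. For a set $X$ of literals, $X^\#$ is the set of literals that clash with some member of $X$.

Two negative literals never clash, because both hold in the model with empty predicates.

**Lemma 1.** *A finite set $L$ of literals is satisfiable iff it contains no clash.*

*Proof.* A satisfiable set clearly contains no clash. Conversely, suppose that $L$ contains none. Start with the facts in $L$ and repair violations of positive inclusions one at a time, oldest first. Each violation is caused by a single atom and is repaired by adding a single atom, its *child*. If $o$ lacks a required $Q$-successor, the child is $Q(o,n)$ for a new element $n$ that is not a constant. In all other cases, the child uses only arguments of its parent.

The limit is an interpretation $J$, over the constants and the new elements, that satisfies $\mathcal T^+$ and the facts in $L$. Every atom of $J$ descends from one fact in $L$, its *root*. We observe:

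> $(*)$ For each model $M$ of $\mathcal T^+$, there is a map $h$ from the domain of $J$ to that of $M$ that fixes all constants and sends each atom whose root is true in $M$ to an atom true in $M$.

Indeed, define $h$ along the construction. If the image of a parent is true in $M$, then the inclusion that created its child, which holds in $M$, makes the image of the child true for a suitable image of its new element, if any. Otherwise, choose that image arbitrarily.

It remains to check three kinds of requirements.

*Negative inclusions.* Suppose that two atoms of $J$, possibly equal, violate a negative inclusion. Their roots do not clash, so both roots hold in some model $M$ of $\mathcal T$. By $(*)$, $M$ violates the same inclusion, a contradiction.

*Negative literals.* Suppose that $\neg\beta\in L$ and $\beta$ holds in $J$. The root of $\beta$ does not clash with $\neg\beta$, so both hold in some model $M$ of $\mathcal T$. By $(*)$, $\beta$ holds in $M$, a contradiction.

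*Functionality.* Let $\mathtt{funct}\ Q\in\mathcal T$. The facts in $L$ satisfy this axiom, since a violating pair would clash. No role inclusion adds a $Q$-atom. Thus $Q(o,o')$ is added only for a right-hand side $\exists Q$, when $o$ has no $Q$-successor, or for a right-hand side $\exists Q^-$, when $o$ is new. Neither step creates a violation.

Hence $J$ is a model of $\mathcal T$ and $L$. ∎

For a consistent state $L=s$, the model $J$ also yields two standard facts. First, $cl(s)$ mentions only constants of $s$, as no others occur in the atoms of $J$. Second, a ground UCQ entailed by $s$ holds in $J$, and so by $(*)$ in all models of $\mathcal T^+$ and $s$. On consistent states, Proposition 1 therefore applies to the whole TBox.

**Lemma 2.** *Let $s$ be a consistent state and $U$ an update.*

- *(a) A fact $\alpha$ belongs to $cl(s)$ iff $\neg\alpha\in s^\#$.*
- *(b) $U$ is compatible with $\mathcal T$ iff $U^+\cap U^\#=\emptyset$.*
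- *(c) If $U$ is compatible, then $s\bullet U=U^+\cup\big(cl(s)\setminus U^\#\big)$.*

*Proof.* By Lemma 1, $s$ entails $\alpha$ iff $s\cup\{\neg\alpha\}$ contains a clash. There is none within $s$ or within $\{\neg\alpha\}$, which gives (a).

Next, a state $S$ is admissible iff $S\cup U$ contains no clash. If there is no clash, then Lemma 1 provides a model of $\mathcal T$ and $S\cup U$, which witnesses admissibility. If there is one, then either two facts clash and $S\cup U^+$ is inconsistent, or a fact clashes with some $\neg\beta\in U$ and $S\cup U^+$ entails $\beta$.

Taking $S=\emptyset$ gives (b), since every clash involves a fact. For (c), there is no clash within $cl(s)$ or within $U$. Hence $S\subseteq cl(s)$ is admissible iff $S\cap U^\#=\emptyset$, and $cl(s)\setminus U^\#$ is the greatest such set. ∎

To express clashes by formulas, we let $\lambda,\mu$ range over the *signed predicates* $p$ and $\neg p$, for $p\in\mathcal P$.

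**Lemma 3.** *For all $\lambda,\mu$, one can compute in polynomial time a Boolean combination $\chi_{\lambda,\mu}(\vec u,\vec v)$ of equalities such that $\lambda(\vec c)$ and $\mu(\vec d)$ clash iff $\chi_{\lambda,\mu}(\vec c,\vec d)$ is true.*

*Proof.* Since $\mathcal T$ mentions no constants, permuting the constants preserves clashes. So only the pattern of equalities among $\vec c,\vec d$ matters. If both predicates occur in $\mathcal T$, there are at most four arguments and thus at most 15 patterns. We take the disjunction of those that give a clash. Each pattern requires at most one consistency or entailment test.

Otherwise, by symmetry, let the predicate of $\lambda$ be outside $\mathcal T$. Then $\lambda(\vec c)$ can be made true in any model of $\mathcal T$ without changing any other fact. Hence the two literals clash iff they are complementary or $\mu(\vec d)$ clashes with itself. The first condition is $\vec u=\vec v$ if $\mu$ is the opposite of $\lambda$, and false otherwise. The second is the formula $\chi_{\mu,\mu}(\vec v,\vec v)$ constructed above if the predicate of $\mu$ occurs in $\mathcal T$, and false otherwise. ∎

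**Example 2.** For the TBox of Example 1, we obtain, up to equivalence,
$$\begin{aligned}
\chi_{\neg\mathsf{on},\,\mathsf{on\_block}}&:\quad u_1=v_1\wedge u_2=v_2,\\
\chi_{\mathsf{on\_block},\,\neg\mathsf{Block}}&:\quad u_2=v_1,\\
\chi_{\mathsf{on\_block},\,\mathsf{on\_block}}&:\quad u_1=v_1\wedge u_2\neq v_2.
\end{aligned}$$
These account, respectively, for deleting a stronger fact, retaining an implied fact, and deleting a conflicting fact.

### 3.1 Compilation to PDDL

We translate conditions in the usual way. Let $\mathit{act}(y)$ be an FO-formula stating that $y$ occurs in some fact over $\mathcal P$. A unary formula applied to a tuple denotes the conjunction over its entries. Given an ECQ $\varphi$, we obtain $\varphi^\circ$ by restricting the quantifiers outside brackets to $\mathit{act}$ and replacing each $[q(\vec t)]$ by $\mathit{act}(\vec t)\wedge q^*(\vec t)$. The quantifiers of $q^*$ are restricted to $0$, $1$, and $\mathit{act}$. By Proposition 1 and the remark after Lemma 1, for each consistent state $s$ over $\mathcal O$ and each substitution $\theta$ into $\mathcal O$,
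$$\theta(\varphi)\text{ holds in }s\quad\text{iff}\quad\theta(\varphi^\circ)\text{ is true in }s\text{ over the domain }\mathcal O\cup\{0,1\}.\tag{1}$$
This is our only use of query rewriting. Similarly to Borgwardt et al. (2022), we use a fresh predicate $\mathit{obj}$ to keep the auxiliary constants out of action parameters and requests.

The compilation now transcribes Lemma 2.

**Definition 3.** Let $\mathcal E=((\mathcal P,\mathcal A,\mathcal T),\mathcal O,\mathcal I,\mathcal G)$ be a ceKAB task. For $a=(\vec x,\mathtt{pre},\mathtt{eff})\in\mathcal A$, we use the following abbreviations, where $\vec u,\vec z$ are fresh variables and the parameters $\vec x$ remain free:
$$\begin{aligned}
\mathit{req}_\lambda(\vec z)&:=\bigvee_{\substack{(\vec y,\mathtt{cond},\mathtt{add},\mathtt{del})\in\mathtt{eff}\\ \lambda(\vec t)\in\mathtt{add}\cup\mathtt{del}}}\exists\vec y.\,\big(\mathit{obj}(\vec y)\wedge\mathtt{cond}^\circ\wedge\vec z=\vec t\,\big),\\
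\mathit{old}_p(\vec z)&:=\bigvee_{r\in\mathcal P}\exists\vec u.\,\big(r(\vec u)\wedge\chi_{r,\neg p}(\vec u,\vec z)\big),\\
\mathit{out}_p(\vec z)&:=\bigvee_{\lambda}\exists\vec u.\,\big(\mathit{req}_\lambda(\vec u)\wedge\chi_{\lambda,p}(\vec u,\vec z)\big),\\
\mathit{new}_p(\vec z)&:=\mathit{req}_p(\vec z)\vee\big(\mathit{old}_p(\vec z)\wedge\neg\mathit{out}_p(\vec z)\big).
\end{aligned}$$
The PDDL action $a'$ has the parameters $\vec x$, the precondition
$$\mathit{obj}(\vec x)\wedge\mathtt{pre}^\circ\wedge\bigwedge_{p\in\mathcal P}\neg\exists\vec z.\,\big(\mathit{req}_p(\vec z)\wedge\mathit{out}_p(\vec z)\big),$$
and, for each $p\in\mathcal P$, the effects
$$\big(\vec z,\ \mathit{new}_p(\vec z),\ \{p(\vec z)\},\ \emptyset\big)\quad\text{and}\quad\big(\vec z,\ \neg\mathit{new}_p(\vec z),\ \emptyset,\ \{\neg p(\vec z)\}\big).$$
Writing $\hat s:=s\cup\{\mathit{obj}(o)\mid o\in\mathcal O\}$, we set
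$$F(\mathcal E):=\big((\mathcal P\cup\{\mathit{obj}\},\{a'\mid a\in\mathcal A\}),\ \mathcal O\cup\{0,1\},\ \hat{\mathcal I},\ \mathcal G\big).$$

**Theorem 1.** *For DL-Lite ceKABs as in Section 2.4 (finitely many objects, atomic goal, successor $s\bullet U$), $F$ is a polynomial coherence compilation scheme into PDDL without derived predicates, and it is computable in polynomial time. A sequence $\theta_1(a_1),\dots,\theta_n(a_n)$ is a coherence plan for $\mathcal E$ iff $\theta_1(a_1'),\dots,\theta_n(a_n')$ is a plan for $F(\mathcal E)$. In particular, $F$ preserves plan size exactly, and hence linearly.*

*Proof.* The new domain description and the added objects depend only on $\Delta$, the new initial state depends only on $\mathcal O$ and $\mathcal I$, and the goal is unchanged. Each abbreviation in Definition 3 combines polynomially many subformulas, and the abbreviations are nested to constant depth. By Proposition 1 and Lemma 3, all components are thus computable in polynomial time.

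Let $s$ be a consistent state over $\mathcal O$. Because of the conjunct $\mathit{obj}(\vec x)$, a ground action $\theta(a')$ can be applicable in $\hat s$ only if $\theta$ maps into $\mathcal O$. Fix such a $\theta$, and let $U$ be the update requested by $\theta(a)$ in $s$. In $\hat s$ and under $\theta$, for all tuples $\vec d$ over $\mathcal O\cup\{0,1\}$,

- $\mathit{req}_\lambda(\vec d)$ is true iff $\lambda(\vec d)\in U$, by (1);
- $\mathit{old}_p(\vec d)$ is true iff $p(\vec d)\in cl(s)$, by Lemmas 3 and 2(a);
- $\mathit{out}_p(\vec d)$ is true iff $p(\vec d)\in U^\#$, by Lemma 3 and the first item.

By (1) and Lemma 2(b), $\theta(a')$ is therefore applicable in $\hat s$ iff $\theta(a)$ is applicable in $s$. In this case, $s\bullet U$ is again a consistent state over $\mathcal O$. By Lemma 2(c), the formulas $\mathit{new}_p$ define exactly its facts, so $\theta(a')$ leads to $\widehat{s\bullet U}$.

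Starting from $\mathcal I$ and $\hat{\mathcal I}$, corresponding action sequences are thus applicable together and end in corresponding states $s$ and $\hat s$. Finally, $\mathcal G\in s$ iff $\mathcal G\in\hat s$. ∎

We also recover the complexity result of Borgwardt, Nhu, and Röger (2025). The lower bound uses their idea of guarding deletions.

**Theorem 2.** *For ceKAB tasks as in Theorem 1, deciding whether a coherence plan exists is ExpSpace-complete.*

*Proof.* The states of $F(\mathcal E)$ have at most exponential size, and successors can be computed in exponential space. We can guess a plan one action at a time while storing only the current state, so membership follows from Savitch's theorem.

Plan existence is ExpSpace-hard for function-free STRIPS with the actions given in the input (Erol, Nau, and Subrahmanian 1995). There, preconditions are conjunctions of atoms, and each action has an unconditional add list and delete list. Make the goal of such a task atomic by a final action, and let $\mathcal T=\emptyset$. Add $\mathit{eq}(o,o)$ to the initial state for each object $o$, where $\mathit{eq}$ is fresh. Turn each deletion $\neg p(\vec t)$ into a separate effect whose condition is the conjunction of $\neg\bigwedge_i\mathit{eq}(t_i,t_i')$ over all $p(\vec t\,')$ in the add list.

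For every ground action, $U^+$ is now the add list and $U^-$ is the delete list minus the add list. Hence $U$ is compatible, and $s\bullet U=U^+\cup(s\setminus U^-)$ is the STRIPS successor. ∎

## 4 Discussion and Conclusion

The compilation theorem for ceKABs follows from the identity $s\bullet U=U^+\cup(cl(s)\setminus U^\#)$ and the definability of clashes by equalities. Since clashes are defined semantically, there is no system of update rules to prove sound and complete. Since requests are formulas over the current state, there are no intermediate states, and one comparison of transitions gives both directions of the theorem.

The argument does not cover conjunction: under $A\sqcap B\sqsubseteq C$, the set $\{A(c),B(c),\neg C(c)\}$ is unsatisfiable but contains no clash. We also make no claim about planner performance. Our encoding uses one step per action instead of two, but it has quantified conditions and stores implied facts explicitly, so comparing the two encodings in practice would require experiments.
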